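# The Cost of the Missing Constant in Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard noise model for ordinal embedding, the answer to "is item $i$ closer to $j$ or to $k$?" depends only on a difference of squared distances. Adding a constant to all squared distances therefore changes nothing that can be observed. Jain, Jamieson and Nowak showed that low dimension nevertheless determines this constant. This paper asks how many comparisons it costs. First, for $n$ bounded points in $\mathbb R^d$ and $N$ random triplets, we show that the minimax squared error for the constant, and for the distance matrix, is of order $\min\{1,d^2n/(N\log^4 2d)\}$. This holds for every $N$ and every $d\le n/3$. Second, the rest of the distance matrix has error $O(dn/N)$, so for large $d$ one number is harder to learn than all the others together. Third, the extra cost is caused by uniform sampling. When $n\ge d^3$, spending half of the budget on $3d$ items removes it, and no adaptive method does better.

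## 1 The Missing Constant

Ordinal embedding builds a Euclidean representation of $n$ items from comparisons of their distances. Jain, Jamieson and Nowak [1] gave finite sample bounds for this problem under a known noise model. They found that the linear operator behind the comparisons has a one-dimensional kernel, which hides the mean squared distance. For points in $\mathbb R^d$ with $n>d+2$, they showed that this mean is the second largest eigenvalue of the visible part of the distance matrix. Identities of this kind also arise in the additive constant problem of multidimensional scaling [2]. Their results recover the visible part from $O(dn\log n)$ triplets, and give consistency, without a rate, for the whole matrix.

Later work improved the bounds for prediction [3, 4] and studied landmark designs [5]. Jain, Mason and Nowak [3] obtained a mean squared error of $O(\sqrt{n\log n/N})$ for the Gram matrix. For a rank $d$ estimate, this gives a squared error of $O(d\sqrt{n\log n/N})$ for the constant. To our knowledge, no earlier work asks whether the constant is actually harder to learn than the visible part. We show that it is, and find the exact order of the gap.

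Our arguments use polynomial approximation and moment matching, which come from the theory of nonsmooth functionals [6, 7, 8]. Kong and Valiant [9] estimated spectra from unbiased estimates of traces of powers. The closest work is that of Thépaut and Verzelen [10], who gain a logarithmic factor when estimating the nuclear norm of a fully observed matrix in Gaussian noise. Carpentier et al. [11] use Chebyshev polynomials for a scalar analogue, a mean under one-sided contamination. The main additional difficulty here is that the data are sparse bits passed through a nonlinear link. This affects both the lower and the upper bound, and Lemmas 3 and 5 deal with it.

### 1.1 Recovering Distances from Noisy Triplets

Let $D^\star_{ij}=\|x_i-x_j\|^2$. Let $\mathcal T$ be the set of triplets $t=(i,j,k)$ of distinct items with $j<k$, and put $\Delta_t(D)=D_{ij}-D_{ik}$.

> **Recovering the Missing Constant**
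>
> Draw $t_1,\dots,t_N$ independently and uniformly from $\mathcal T$. Observe independent bits $z_s$ with $\mathbb P(z_s=1\mid t_s)=f(\Delta_{t_s}(D^\star))$, where $f$ and the dimension $d$ are known. How accurately can the mean off-diagonal entry $\sigma^\star$ of $D^\star$ be estimated?

Write $D^\star=C^\star+\sigma^\star J$, where $J=\mathbf 1\mathbf 1^T-I$ and $C^\star$ is the *centered distance matrix*. Define

$$\varepsilon_C=\min\Big\{1,\sqrt{\frac nN},\frac{dn}N\Big\},\qquad \varepsilon_\sigma=\min\Big\{1,\frac{d^2n}{N\log^4(2d)}\Big\}.$$

We prove the following minimax rates for the squared error per entry.

| Target | Triplets | Rate |
|---|---|---|
| $C^\star$ | random or adaptive | $\varepsilon_C$ |
| $\sigma^\star$ or $D^\star$ | random | $\varepsilon_\sigma$ |
| $D^\star$, when $n\ge d^3$ | chosen in advance or adaptive | $\varepsilon_C$ |

Thus, at a small fixed accuracy, order $n$ random triplets suffice to predict comparisons, while order $d^2n/\log^4(2d)$ are needed to recover distances.

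### 1.2 Organization of Paper

Section 2 treats $C^\star$ by standard methods. Section 3 proves the lower bound for $\sigma^\star$, and Section 4 constructs an estimator that attains it. Section 5 considers chosen triplets. Theorem 1 and the lemmas are proved in the supplementary materials.

### 1.3 Notation and Assumptions

**Assumption 1.** We have $1\le d\le n/3$. The configuration lies in the set $\mathcal X_d$ of $n$-tuples in $\mathbb R^d$ with $\sum_i x_i=0$ and $\max_i\|x_i\|^2\le\gamma$.

**Assumption 2.** The link $f:\mathbb R\to(0,1)$ is $C^3$, with $f'<0$ and $f(-x)=1-f(x)$.

The logistic and probit links qualify. Hidden constants depend only on $f$ and $\gamma$. In upper bounds they may also depend on an arbitrary fixed $\delta>0$, and "w.h.p." means with probability at least $1-\delta$. Put $K=N/n$. For $g\in\mathbb R^{\mathcal T}$, let $\|g\|_q^q=\mathbb E_t|g_t|^q$ with $t$ uniform. For matrices, $\|\cdot\|$ is the operator norm.

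If $D=C+\sigma J$ has centered Gram matrix $G$, and $V=I-\frac1n\mathbf 1\mathbf 1^T$, then

$$\sigma=\frac{2\operatorname{tr}G}{n-1},\qquad G-\frac\sigma2V=-\frac12VCV.\tag{1}$$

Our loss is $\operatorname{err}(D,D')=\|D-D'\|_F^2/(n(n-1))$. It splits as

$$\operatorname{err}(D,D')=\operatorname{err}(C,C')+(\sigma-\sigma')^2.\tag{2}$$

By [1, Lemma 6], the operator $\Delta^T\Delta$ on $\mathbb R^{\binom n2}$ has kernel spanned by $J$, and its other eigenvalues lie in $\{n,2(n-1)\}$. So every symmetric $C\perp J$ with zero diagonal satisfies

$$n^{-2}\|C\|_F^2\le\|\Delta(C)\|_2^2\le6n^{-2}\|C\|_F^2.\tag{3}$$

Let $\mathbb S_0$ be the space of symmetric matrices with zero row sums and zero trace. It contains $L_t=(e_i-e_j)(e_i-e_j)^T-(e_i-e_k)(e_i-e_k)^T$, and $\langle L_t,G\rangle=\Delta_t(D)$. Applying (3) to $C_{ij}=F_{ii}+F_{jj}-2F_{ij}$ gives

$$\mathbb E_t\langle L_t,F\rangle^2\ge4n^{-2}\|F\|_F^2\qquad(F\in\mathbb S_0).\tag{4}$$

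## 2 Bounds for the Centered Distance Matrix

**Theorem 1.** *From $N$ random triplets one can find $\tilde X\in\mathcal X_d$ with $\operatorname{err}(\tilde C,C^\star)\lesssim\varepsilon_C$ w.h.p. Conversely, every method that asks $N$ triplets, even adaptively, has $\operatorname{err}(\hat C,C^\star)\gtrsim\varepsilon_C$ with probability at least $1/5$ on some configuration.*

The constant of $\tilde X$ is the one given by the eigenvalue formula of [1]. The next lemma measures the stability of that formula.

**Lemma 1.** *Any two configurations in $\mathcal X_d$ satisfy*

$$(\sigma-\sigma')^2\le\frac{nd}{n-1-d}\operatorname{err}(C,C')\le3d\operatorname{err}(C,C'),\qquad\|G-G'\|_F\lesssim\|C-C'\|_F.$$

Hence $(\tilde\sigma-\sigma^\star)^2\lesssim d^2n/N$ w.h.p. We show next that the extra factor $d$ can be reduced to $d/\log^4(2d)$, and no further.

## 3 Lower Bounds for the Constant

**Theorem 2.** *Every estimator based on $N$ random triplets has $(\hat\sigma-\sigma^\star)^2\gtrsim\varepsilon_\sigma$ with probability at least $1/5$ on some configuration in $\mathcal X_d$.*

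The proof uses many weak coordinates. Each contributes its variance to $\sigma^\star$, while the law of the data depends only on the second and higher powers of that variance.

*Proof.* Let $v_1,\dots,v_d$ be independent and uniform in $\{\pm1\}^n$. Given $\theta\in[0,\infty)^d$, take the points $x_i=(\sqrt{\theta_a}\,v_{ai})_{a\le d}$ and center them. The result lies in $\mathcal X_d$ if $\sum_a\theta_a\le\gamma/4$. We have

$$\Delta_t(D)=\sum_a\theta_a\,g(t,v_a),\qquad g(t,v)=2v_i(v_k-v_j),\qquad\sigma=2\sum_a\theta_a\omega_a,$$

where $\omega_a$ is the average of $1-v_{ai}v_{aj}$ over $i\ne j$. Note that $\omega_a\in[0,3/2]$ and $\mathbb E\omega_a=1$.

Let $\Phi$ be the complex vector space of functions $\phi(t,v)=\sum_{\{i,j\}\subset t}\alpha_{t,ij}v_iv_j$, with norm $\|\phi\|_\Phi=(\mathbb E_t\max_v|\phi(t,v)|^4)^{1/4}$. Fix $p\in[\frac14,\frac34]^{\mathcal T}$. Let $P_\phi$ be the law of $N$ observations with success probabilities $p_t+\phi(t,v)$, averaged over a single uniform $v$. It is a polynomial in $\phi$, so it defines a complex measure for every $\phi\in\Phi$. For measures, $\|\cdot\|_1$ is the sum of the absolute values of the point masses.

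**Lemma 2.** *There is an absolute $c_0>0$ such that the following hold with $\rho=c_0/\sqrt K$.*

*(i) If $\|\phi\|_\Phi,\|\phi'\|_\Phi\le\rho/2$, then $\|P_\phi-P_{\phi'}\|_1\le4\|\phi-\phi'\|_\Phi/\rho$.*

*(ii) $P_{\xi\phi}=\sum_j\xi^jQ_j$, where $Q_1=0$ and $\|Q_j\|_1\le2(\|\phi\|_\Phi/\rho)^j$.*

We would like to apply (ii) to one coordinate after revealing the others. For a nonlinear link this fails, because the hidden coordinate shifts the mean response by an amount that can be detected. So we first replace $f$ by $f_0(x)=\frac12+f'(0)x$, clipped to $[0,1]$.

**Lemma 3.** *Let $s_0$ be a sufficiently small constant. If $\max_a\theta_a\le s_0\rho$ and $\sum_a\theta_a\le s_0$, then the laws of the data under $f$ and under $f_0$, each averaged over $v_1,\dots,v_d$, are within $1/100$ in $\|\cdot\|_1$.*

We also use a construction of the kind found in [8].

**Lemma 4.** *For $\ell\ge2$ there are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose moments of orders $2,\dots,\ell+1$ agree, and whose means are at most $\ell^{-2}$ and differ by $1/(5\ell^2)$.*

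Fix $s_0$ as in Lemma 3, with $s_0\le\gamma/4$ and $4|f'(0)|s_0\le1/20$. Suppose first that $d$ is large. All $o(1)$ terms are as $d\to\infty$, uniformly in $n$ and $N$. Set

$$\ell=\lceil2\log_2d\rceil,\qquad b=s_0\min\{\rho,\ell^2/(2d)\},\qquad\theta_a=b\xi_a.$$

Under hypothesis $H_0$ the $\xi_a$ are i.i.d. from $\mu_0$, and under $H_1$ from $\mu_1$. For any assignment of these two laws to the coordinates, Chernoff's bound gives $\sum_a\theta_a\le s_0$ except with probability $e^{-d/(3\ell^2)}$.

Under the link $f_0$, change the law of one $\xi_a$ at a time. Condition on the other coordinates and suppose their weights sum to at most $s_0$. They contribute a base probability $p\in[\frac14,\frac34]^{\mathcal T}$, and there is no clipping since $b\le s_0$. Apply Lemma 2(ii) with $\phi=bf'(0)g$, which has norm at most $\rho/20$. The conditional law of the data is $\sum_j\mathbb E[\xi_a^j]Q_j$. Since $Q_1=0$, the change moves this law by at most $\sum_{j\ge\ell+2}2^{1-j}\le d^{-2}$.

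The $d$ changes together cost at most $d(d^{-2}+2e^{-d/(3\ell^2)})=o(1)$. By Lemma 3, the two laws under the true link are within $1/50+o(1)$. So the two error probabilities of any test sum to at least $0.99-o(1)$.

The means of $\sigma$ under $H_0$ and $H_1$ differ by $2bd/(5\ell^2)$. Its standard deviation under either is at most $3b\sqrt d/\ell=o(bd/\ell^2)$. Suppose an estimator had error below $bd/(10\ell^2)$ with probability above $4/5$ throughout $\mathcal X_d$. Thresholding it would give a test whose errors sum to at most $2/5+o(1)$, which is impossible. Since $(bd/\ell^2)^2\asymp\varepsilon_\sigma$, this proves the theorem for large $d$.

For bounded $d$, compare $\theta=0$ with $\theta=(b,0,\dots,0)$, where $b=s_0\min\{\rho,1\}$. By Lemmas 2(ii) and 3, the two laws are within $1/50$. In the second case $\sigma\ge b$ with probability at least $1/2$. An estimator with error below $b/2$ with probability above $4/5$ would have $\mathbb P(\hat\sigma<b/2)>0.8$ in the first case and at most $0.7$ in the second. This is again impossible. ∎

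The difficulty is not confined to configurations with nearly flat directions.

**Corollary 1.** *There is $c>0$ such that for every $\eta>0$ there are $\epsilon,d_0>0$ with the following property. If $d_0\le d\le cn$ and $N\le nd^{2-\eta}$, then every estimator has $|\hat\sigma-\sigma^\star|\ge\epsilon$ with probability at least $1/5$ on some configuration whose Gram matrix has $d$ nonzero eigenvalues, all within a factor $3$ of each other.*

*Proof.* Fix an integer $\ell\ge2/\eta$. On $[\frac12,1]$ the function $x$ is not in the span of $1,x^2,\dots,x^{\ell+1}$. So there are two probability measures on this interval with different means and equal moments of orders $2,\dots,\ell+1$. Repeat the proof with these measures and $b=s_0/d$.

Now $b/\rho\lesssim d^{-\eta/2}$, so the $d$ changes cost $O_\eta(d^{1-\eta(\ell+2)/2})=o(1)$. The means of $\sigma$ differ by a constant, and its variance is $O(1/d)$.

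With probability $1-o(1)$, the $d\times n$ sign matrix has singular values $\sqrt n+O(\sqrt d)$ [12, Theorem 4.6.1], and centering changes it by $O(\sqrt d)$ in norm. As $\theta_a\in[b/2,b]$, the eigenvalue condition then holds for small $c$. ∎

## 4 Optimal Recovery of the Constant

Put $\tau=\sigma^\star/2$ and $M=G^\star-\tau V$. By (1), $M$ is determined by $C^\star$. On $\mathbf 1^\perp$ its smallest eigenvalue is $-\tau$, with multiplicity at least $n-1-d$. We locate this eigenvalue using the trace of a polynomial in $M$.

**Theorem 3.** *There is an estimator based on $N$ random triplets with $(\hat\sigma-\sigma^\star)^2\lesssim\varepsilon_\sigma$ w.h.p., for every configuration in $\mathcal X_d$.*

*Proof.* For bounded $d$, use $\tilde\sigma$ from Section 2. If $K\le d^2/\log^4(2d)$, output $0$. We may therefore assume that $d$ and $K$ exceed any required constant. Split the data into four equal batches. At the cost of a constant factor, let $N$ denote the size of each batch. Each step below is conditional on the success of the earlier ones.

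We will linearize the link around a first estimate. The resulting bias is governed by the fourth moment of the error. Theorem 1 bounds that moment by $O(d/K)$, which is not enough, so we improve it.

**Lemma 5.** *For large $d$, two batches give $h\in[-4\gamma,4\gamma]^{\mathcal T}$ with $\|h-\Delta(D^\star)\|_4^4\lesssim d^{3/4}/K$ w.h.p.*

Let $\beta=n/\sqrt K$. The first batch also gives $\tilde\tau=\tilde\sigma/2$, with $|\tilde\tau-\tau|\lesssim d/\sqrt K\le\beta$.

*Step 1: linearization.* Define $\mathcal H F=\mathbb E_t\langle L_t,F\rangle L_t$ on $\mathbb S_0$. For each observation $(t,z)$ in the last two batches, form

$$Y=\Big(h_t+\frac{z-f(h_t)}{f'(h_t)}\Big)\mathcal H^{-1}L_t.$$

The scalar factor is bounded. Its mean given $t$ is $\langle L_t,M\rangle+O\big((h_t-\Delta_t(D^\star))^2\big)$. By (4),

$$\mathbb E_t\langle F,\mathcal H^{-1}L_t\rangle^2=\langle F,\mathcal H^{-1}F\rangle\le n^2\|F\|_F^2\qquad(F\in\mathbb S_0).$$

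Cauchy–Schwarz and Lemma 5 now give $\mathbb EY=M+B$ with $B\in\mathbb S_0$, where

$$\|B\|_F\lesssim d^{3/8}\beta,\qquad\operatorname{Var}\langle F,Y\rangle\le\kappa n^2\|F\|_F^2\tag{5}$$

for a constant $\kappa$ and all symmetric $F$.

*Step 2: removing large eigenvalues.* From here on, matrices act on $\mathbf 1^\perp$, where $V=I$. Take a $\frac14$-net of the unit sphere with at most $9^n$ points. For each $u$ in the net, estimate $\mathbb E\,u^TYu$ from the third batch by a median of $O(n)$ block means. By (5), Chebyshev's inequality and a binomial tail bound, all these estimates have error $O(\beta)$ w.h.p. Let $\hat M\in\mathbb S_0$ minimize the largest discrepancy between $u^T\hat Mu$ and the estimates. Then $\|\hat M-M-B\|\lesssim\beta$.

Choose a constant multiple $\Lambda\ge\sqrt\kappa\,\beta$ of $\beta$ that bounds both $\|\hat M-M-B\|$ and $|\tilde\tau-\tau|$. Let $U$ be the span of the eigenvectors of $\hat M+\tilde\tau I$ with eigenvalues in $[-3\Lambda,3\Lambda]$.

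The matrix $\hat M+\tilde\tau I$ is within $2\Lambda$ of $G^\star+B$. By (5), $B$ has $O(d^{3/4})$ eigenvalues exceeding $\Lambda$ in modulus. Thus $U$ has codimension at most $d+O(d^{3/4})\le5d/4$, and $q=\dim U$ satisfies $q-d\ge n/5$.

Write a subscript $U$ for compression to $U$. Put $A=(M+B+\tilde\tau I)_U$ and $s^\star=\tau-\tilde\tau$. Then

$$\|A\|\le4\Lambda,\qquad|s^\star|\le\Lambda,\qquad A+s^\star I=G^\star_U+B_U.$$

It remains to estimate $s^\star$.

*Step 3: a polynomial statistic.* Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil c\log d\rceil$, with $c$ a small constant. Define

$$r(x)=\frac{5\Lambda}{2\ell^2}\Big(1-T_\ell\Big(1-\frac{2x}{5\Lambda}\Big)\Big).$$

We have $r(0)=0$. Since $|T_\ell|\le1$ on $[-1,1]$ and $T_\ell(1+y)\ge1+\ell^2y$ for $y\ge0$,

$$0\le r(x)\le5\Lambda/\ell^2\ \text{ on }[0,5\Lambda],\qquad r(x)\le x\ \text{ for }x\le0.\tag{6}$$

Also $|T_\ell(y)|\le11^\ell$ for complex $|y|\le5$. Cauchy's estimate gives

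$$|r^{(j)}(x)|/j!\le5\cdot11^\ell\Lambda^{1-j}\qquad(|x|\le9\Lambda).\tag{7}$$

Set

$$\psi(s)=\operatorname{tr}r(A+sI)=\sum_{j=0}^\ell\frac{r^{(j)}(s)}{j!}\operatorname{tr}A^j.$$

**Lemma 6.** *Let $Z_1,\dots,Z_N$ be i.i.d. symmetric matrices of size at most $n$, with mean $A$, where $\|A\|\le4\Lambda$. Suppose $\operatorname{Var}\langle F,Z_1\rangle\le(N\Lambda^2/n)\|F\|_F^2$ for all symmetric $F$. For $1\le j\le\min\{n,N/2\}$, the average of $\operatorname{tr}(Z_{s_1}\cdots Z_{s_j})$ over ordered tuples of distinct indices has mean $\operatorname{tr}A^j$ and standard deviation at most $(\kappa_1\Lambda)^j$, with $\kappa_1$ absolute.*

Apply this to $Z=(Y+\tilde\tau I)_U$ on the fourth batch, and substitute the averages for the traces to define $\hat\psi$. By (7) and Markov's inequality, w.h.p.

$$\sup_{|s|\le\Lambda}|\hat\psi(s)-\psi(s)|\lesssim e^{O(\ell)}\Lambda.\tag{8}$$

*Step 4: the effect of the bias.* Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $G^\star_U+B_U$. They lie in $[-5\Lambda,5\Lambda]$. Let $\nu_1\ge\dots\ge\nu_q\ge0$ be those of $G^\star_U$, so that $\nu_i=0$ for $i>d$.

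The Hoffman–Wielandt inequality gives $\sum_i(\lambda_i-\nu_i)^2\le\|B\|_F^2$. Since $B$ is traceless, $|\operatorname{tr}B_U|=|\operatorname{tr}B_{U^\perp}|\le\sqrt{5d/4}\,\|B\|_F$. With $\lambda_i^+=\max\{\lambda_i,0\}$, it follows from (5) that

$$\sum_{i\le d}|\lambda_i-\lambda_i^+|\lesssim d^{7/8}\Lambda,\qquad\Big|\sum_{i>d}\lambda_i\Big|\lesssim d^{7/8}\Lambda,\qquad\sum_{i>d}\lambda_i^2\lesssim d^{3/4}\Lambda^2.$$

For $|s|\le\Lambda$, write $u=s-s^\star$, so that $\psi(s)=\sum_ir(\lambda_i+u)$. Replace $\lambda_i$ by $\lambda_i^+$ for $i\le d$, and expand to first order around $u$ for $i>d$. By (7) and (8),

$$\Big|\hat\psi(s)-(q-d)\,r(u)-\sum_{i\le d}r(\lambda_i^++u)\Big|\lesssim e^{O(\ell)}d^{7/8}\Lambda.\tag{9}$$

For small $c$ and large $d$, the left side is therefore at most $w:=5d\Lambda/\ell^2$.

*Step 5: the estimator.* Let $\hat s$ be the smallest $s\in[-\Lambda,\Lambda]$ with $\hat\psi(s)\ge-w$, or $0$ if there is none. By (6) and (9), $s^\star$ satisfies this inequality. Hence $u=\hat s-s^\star\le0$, and the same two displays give

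$$-w\le\hat\psi(\hat s)\le(q-d)u+2w.$$

Therefore $|u|\le15w/n\lesssim d/(\sqrt K\log^2d)$. Output $\hat\sigma=2(\tilde\tau+\hat s)$. ∎

Take $\hat D=\tilde C+\hat\sigma J$. Since $\varepsilon_C\lesssim\varepsilon_\sigma$, identity (2) and Theorems 1–3 give our main result.

**Theorem 4.** *With $N$ random triplets, $\operatorname{err}(\hat D,D^\star)\lesssim\varepsilon_\sigma$ w.h.p. for every configuration in $\mathcal X_d$. Every estimator has error $\gtrsim\varepsilon_\sigma$ with probability at least $1/5$ on some such configuration.*

To obtain an embedding, replace $\hat D$ by the nearest distance matrix of a configuration in $\mathcal X_d$. This multiplies the error by at most $4$.

## 5 Choosing the Triplets

The constant is shared by all pairs, so it can be measured on a subset of the items. Ghosh, Chen and Yue [5] use this observation in their landmark algorithm. Combined with Theorem 3, it gives an optimal design when $n$ is large.

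**Theorem 5.** *There is a nonadaptive randomized choice of $N$ triplets for which, w.h.p.,*

$$\operatorname{err}(\hat D,D^\star)\lesssim\varepsilon_C+\min\Big\{1,\frac{d^3}{N\log^4(2d)}\Big\}.$$

*If $n\ge d^3$, or if $n\ge d^2$ and $N\ge d^2n$, this is $O(\varepsilon_C)$, which is optimal among all adaptive methods.*

*Proof.* Use half of the budget on uniform triplets to obtain $\tilde C$. Independently choose a uniform set $\mathcal I$ of $3d$ items, and use the other half on uniform triplets inside $\mathcal I$. After recentering, these items have squared norms at most $4\gamma$. Theorem 3 estimates their mean squared distance $\sigma_{\mathcal I}$, with squared error bounded by a constant times the second term above.

Let $\operatorname{avg}_{\mathcal I}$ denote the average over distinct pairs in $\mathcal I$. Then $\sigma^\star=\sigma_{\mathcal I}-\operatorname{avg}_{\mathcal I}C^\star$, so we put $\hat\sigma=\hat\sigma_{\mathcal I}-\operatorname{avg}_{\mathcal I}\tilde C$ and $\hat D=\tilde C+\hat\sigma J$. By Jensen's inequality,

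$$\mathbb E_{\mathcal I}\big(\operatorname{avg}_{\mathcal I}(\tilde C-C^\star)\big)^2\le\operatorname{err}(\tilde C,C^\star).$$

Markov's inequality and (2) give the bound. In both stated ranges $\min\{1,d^3/N\}\le\varepsilon_C$. Optimality follows from Theorem 1 and (2). ∎

For $n\ge d^3$ and a small fixed accuracy, choosing the triplets therefore saves a factor of order $d^2/\log^4(2d)$ in recovering $D^\star$. It saves only a constant factor in recovering $C^\star$.

## 6 Future work

Our results give orders of growth, and the constants have not been optimized. The estimator of Theorem 3 uses exhaustive search, and we do not know whether its logarithmic gain is possible in polynomial time. The exact rate for $n/3<d\le n-2$ remains open. So does the question of whether the $d^3$ term in Theorem 5 is needed when $n$ is small.

## 7 Supplementary Materials

### 7.1 Proof of Lemma 1

As in [3], we use the repeated eigenvalue. Put $m=n-1$, $M=G-\frac\sigma2V$ and $M'=G'-\frac{\sigma'}2V$, and suppose $\sigma\ge\sigma'$. Let $P$ project onto an $(m-d)$-dimensional subspace of $\ker G\cap\mathbf 1^\perp$. Since $G'\succeq0$ and $M'-M\perp V$,

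$$(m-d)\frac{\sigma-\sigma'}2\le\Big\langle P-\frac{m-d}mV,\ M'-M\Big\rangle\le\sqrt{\frac{d(m-d)}m}\,\|M-M'\|_F.$$

By (1), $\|M-M'\|_F\le\frac12\|C-C'\|_F$. This proves the first claim, since $m-d\ge n/3$. The second follows from $\|G-G'\|_F^2=\|M-M'\|_F^2+m(\sigma-\sigma')^2/4$. ∎

### 7.2 Proof of Theorem 1

The bound $O(1)$ is trivial. We give an estimator for each of the other two terms, and use the one with the smaller bound.

**The bound $dn/N$.** We use the Le Cam–Birgé theorem [13, 14]. It states that if every Hellinger ball in a model can be covered by $e^{\mathfrak d}$ balls of half the radius, with $\mathfrak d\ge1$, then some estimator in the model has expected squared Hellinger error $O(\mathfrak d/N)$.

Since $|\Delta_t(D)|\le4\gamma$, Assumption 2 and (3) make the Hellinger distance comparable to $\|C-C'\|_F/n$. A distance matrix has rank at most $d+2$, so $C-C'$ is the sum of $(\sigma-\sigma')I$ and a matrix of rank at most $2d+5$. By Lemma 1, both summands have Frobenius norm $O(\|C-C'\|_F)$. Matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{(2n+1)r}$ [15, Lemma 3.1]. Hence $\mathfrak d\lesssim dn$.

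**The bound $\sqrt{n/N}$.** Let $\tilde X$ maximize the likelihood over $\mathcal X_d$. Theorem 2 of [1], followed by symmetrization and contraction, gives

$$\mathbb E\|\Delta(\tilde D-D^\star)\|_2^2\lesssim\frac1N\,\mathbb E\sup_{X\in\mathcal X_d}\Big|\sum_s\epsilon_s\langle L_{t_s},X^TX\rangle\Big|,$$

where the $\epsilon_s$ are independent signs. As in [16], Grothendieck's inequality bounds the supremum by $2\gamma\max_{u,v\in\{\pm1\}^n}|\sum_s\epsilon_su^TL_{t_s}v|$. Since $|u^TL_tv|\le6$, this has expectation $O(\sqrt{nN})$. Now apply (3) and Markov's inequality.

**The lower bound.** We use Assouad's method. Let $d'$ be the largest power of two not exceeding $\min\{d,\max\{1,\sqrt K\}\}$. Put $\alpha^2=c\min\{1,d'/K\}$ with $c$ small. Then $\alpha^2\asymp c\,\varepsilon_C$ and $\alpha^2\le c/d'$.

Take $n_1=2d'\lfloor n/(3d')\rfloor\in[n/3,2n/3]$ reference items. Their positions $u_j$ run equally often through the rows of a Hadamard matrix of order $d'$ and their negatives, scaled by $\sqrt{\gamma/(4d')}$. Thus $\sum_ju_j=0$ and $\sum_ju_ju_j^T=\frac{n_1\gamma}{4d'}I$. Place the other $n_2=n-n_1$ items at $x_i=\alpha\zeta_i$, with independent uniform $\zeta_i\in\{\pm1\}^{d'}$. After centering, the configuration lies in $\mathcal X_d$.

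We have $x_i=-\frac{2d'}{n_1\gamma}\sum_jC^\star_{ij}u_j$. Define $\hat x_i$ by the same formula with $\hat C$. Then

$$\|\hat x_i-x_i\|^2\le\frac{d'}{n_1\gamma}\sum_j(\hat C_{ij}-C^\star_{ij})^2.$$

If $F$ is the fraction of the signs $\zeta_{ia}$ that $\hat x$ gets wrong, this gives $\|\hat C-C^\star\|_F^2\ge\gamma n_1n_2\alpha^2F$.

Flipping $\zeta_{ia}$ changes $\Delta_t$ only when $i\in t$, and then by $O(\alpha/\sqrt{d'})$. Let $N_i$ count the queries containing $i$. By the chain rule, the Kullback–Leibler divergence caused by the flip is $O(\alpha^2\,\mathbb E_\zeta N_i/d')$, for any adaptive method. Since $\sum_iN_i=3N$, its average over $\zeta,i,a$ is $O(c)$. For small $c$, Pinsker's inequality makes the average total variation at most $1/10$. Hence $\mathbb EF\ge0.45$, and $F\ge1/4$ with probability at least $1/5$. ∎

### 7.3 Proof of Lemma 2

We show that $\|P_\phi\|_1\le2$ whenever $\|\phi\|_\Phi\le\rho$. This is a complex version of the second moment method for spiked matrices; see [17]. By Cauchy–Schwarz and independence of the observations,

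$$\|P_\phi\|_1^2\le\mathbb E_{P_0}\Big|\frac{dP_\phi}{dP_0}\Big|^2=\mathbb E_{v,v'}(1+Z)^N\le\mathbb Ee^{N|Z|},\qquad Z=\mathbb E_t\frac{\phi(t,v)\overline{\phi(t,v')}}{p_t(1-p_t)},$$

where $v,v'$ are independent. Two pairs in a triplet either coincide or share exactly one item. With $u_i=v_iv_i'$, we can therefore write

$$Z=\sum_{i<j}w_{ij}u_iu_j+\sum_iu_i\sum_{j\ne k}w_{ijk}v_jv_k'.$$

A triplet $t$ contributes to a bounded number of coefficients, each time by $O(\max_v|\phi(t,v)|^2/|\mathcal T|)$. Each $w_{ij}$ involves $3(n-2)$ triplets, and each $w_{ijk}$ involves at most three. By Cauchy–Schwarz,

$$\sum|w_{ij}|^2\lesssim\rho^4/n^2,\qquad\sum|w_{ijk}|^2\lesssim\rho^4/n^3.$$

For $q\ge2$, the $L^q$ norm of a real quadratic polynomial in independent signs is at most $q-1$ times its $L^2$ norm [18, Theorem 9.21]. Apply this to the real and imaginary parts of the first sum and of each inner sum. For all $q\ge1$ we obtain

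$$(\mathbb E|Z|^q)^{1/q}\lesssim q\Big[\Big(\sum|w_{ij}|^2\Big)^{1/2}+\sqrt n\Big(\sum|w_{ijk}|^2\Big)^{1/2}\Big]\lesssim\frac{q\rho^2}n.$$

Since $N\rho^2/n=c_0^2$, expanding the exponential gives $\mathbb Ee^{N|Z|}\le4$ for small $c_0$.

Both norm bounds in the lemma now follow from Cauchy's estimate along complex lines in $\Phi$. Finally, $Q_1=0$ because $\mathbb E_v\phi(t,v)=0$ for every $t$. ∎

### 7.4 Proof of Lemma 3

Fix $t$. Write $h_a=\sum_{a'\le a}\theta_{a'}g(t,v_{a'})$ and $S=\sum_a\theta_a^2\le s_0^2\rho$. Since $|h_a|\le4s_0$, there is no clipping. The function $e=f-f_0$ is odd, and $|e'(x)|\lesssim x^2$ near zero because $f''(0)=0$. Define intermediate models by

$$p_t^{(a)}=f_0(h_d)+\mathbb E[e(h_d)\mid v_1,\dots,v_a],\qquad0\le a\le d.$$

These numbers lie in $[\frac14,\frac34]$ for small $s_0$. Model $d$ has link $f$. Model $0$ has link $f_0$, because $h_d$ is symmetrically distributed.

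Condition on all the sign vectors except $v_a$. Then $p_t^{(a)}$ and $p_t^{(a-1)}$ are even functions of three entries of $v_a$, and they have the same mean $p_t$. So they equal $p+\phi$ and $p+\phi'$ for some $\phi,\phi'\in\Phi$. Here $\phi'=f'(0)\theta_ag$, and the mean value theorem gives

$$\max_{v_a}|\phi(t,v_a)-\phi'(t,v_a)|\lesssim\theta_a(h_{a-1}^2+S).$$

In particular, both norms are $O(\theta_a)$, and so at most $\rho/2$ for small $s_0$.

The variable $h_{a-1}$ is a sum of independent symmetric terms bounded by $4\theta_{a'}$, so $\mathbb Eh_{a-1}^8\lesssim S^4$. Apply Lemma 2(i), average over the conditioning, and use Jensen's inequality. The laws of the data in models $a$ and $a-1$ are then within $O(\theta_aS/\rho)$. The sum over $a$ is $O(s_0^3)$. ∎

### 7.5 Proof of Lemma 4

By the extremal property of Chebyshev polynomials, every polynomial $Q$ of degree at most $\ell$ satisfies

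$$|Q(0)|\le\cosh\Big(\ell\log\frac{\ell+1}{\ell-1}\Big)\max_{[\ell^{-2},1]}|Q|\le5\max_{[\ell^{-2},1]}|Q|.$$

The Hahn–Banach theorem gives a signed measure $\nu$ on $[\ell^{-2},1]$, of total variation at most $5$, with $\int Q\,d\nu=Q(0)$ for all such $Q$.

The measures $\nu^-(dx)/(5\ell^2x)$ and $\nu^+(dx)/(5\ell^2x)$ have mass at most one. Add atoms at zero to turn them into probability measures $\mu_0$ and $\mu_1$. Their means are at most $\ell^{-2}$. For $1\le j\le\ell+1$,

$$\int x^j\,d(\mu_1-\mu_0)=\frac1{5\ell^2}\int x^{j-1}d\nu,$$

which equals $1/(5\ell^2)$ for $j=1$ and zero otherwise. ∎

### 7.6 Proof of Lemma 5

Put $p_t=f(\Delta_t(D^\star))$ and $a=d^{-1/6}$. By Theorem 1, the first batch gives $\tilde X$ whose response probabilities satisfy $\|\tilde p-p\|_2^2\lesssim d/K$. We use the second batch to correct its large errors.

**A small family of candidates.** We construct a family $\mathcal F$, independent of the second batch, with

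$$\log|\mathcal F|\lesssim nd^{1/3}\log^2d.$$

It will contain some $q^0$ with $|q^0_t-p_t|\le a$ outside a fraction $1/K$ of the triplets. Each member consists of the response probabilities of a configuration, with $\Delta_t$ clipped to $[-4\gamma,4\gamma]$. Let $a'$ be a small constant multiple of $a$.

Suppose $K\le d^6$. A Gaussian projection to dimension $d_1=O(a^{-2}\log d)$ preserves the squared norm of a fixed vector within a factor $1\pm a'$, except with probability $d^{-6}/5$. Apply this to $x_i,x_j,x_k,x_i-x_j$ and $x_i-x_k$. By averaging, some projection succeeds on all but a fraction $1/K$ of the triplets. We can therefore use all configurations whose points lie in a fixed $a'$-net of the ball of radius $\sqrt{2\gamma}$ in $\mathbb R^{d_1}$. This gives $\log|\mathcal F|\lesssim nd_1\log d$.

Suppose instead that $K>d^6$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$\min_{O\in O(d)}\|OX-\tilde X\|_F^2\le\|(G^\star)^{1/2}-\tilde G^{1/2}\|_F^2\le\|G^\star-\tilde G\|_*\lesssim\frac{dn}{\sqrt K}.$$

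The first inequality holds because the minimum equals $\operatorname{tr}G^\star+\operatorname{tr}\tilde G-2\|(G^\star)^{1/2}\tilde G^{1/2}\|_*$. The second is the Powers–Størmer inequality [19]. The third uses Lemma 1 and $\operatorname{rank}(G^\star-\tilde G)\le2d$.

After alignment, at most $O(nd^{-5/3})\le n/d$ points of $\tilde X$ are therefore farther than $a'$ from their true positions. Use all configurations obtained by moving at most $n/d$ points of $\tilde X$ to a fixed $a'$-net of the ball of radius $\sqrt\gamma$ in $\mathbb R^d$. This gives $\log|\mathcal F|\lesssim n\log d$.

**Selecting a candidate.** We use pairwise tests in the manner of [13, 14]. Let $\pi=\kappa_2d^{2/3}\log^2d/K$, with $\kappa_2$ a large constant. Call $q,q'\in\mathcal F$ *far apart* if the set $E=\{t:|q_t-q'_t|>4a\}$ has probability at least $\pi$. Say that $q$ *beats* $q'$ if, on the second batch,

$$\sum_{s:\,t_s\in E}\operatorname{sign}(q_{t_s}-q'_{t_s})\Big(z_s-\frac{q_{t_s}+q'_{t_s}}2\Big)>0.$$

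Two candidates cannot beat each other.

Suppose $q=q^0$ and $q'$ are far apart. Each observation contributes a term bounded by one, with variance at most $\mathbb P(E)$ and mean at least $a\mathbb P(E)-2/K\ge a\mathbb P(E)/2$. By Bernstein's inequality, $q^0$ fails to beat $q'$ with probability at most $e^{-cNa^2\pi}$. Since $Na^2\pi=\kappa_2nd^{1/3}\log^2d$, w.h.p. $q^0$ beats every candidate far from it.

Choose any $\hat q\in\mathcal F$ with this property. It cannot be far from $q^0$. Hence $|\hat q_t-p_t|\le5a$ outside a fraction $2\pi$ of the triplets.

**Correcting the first estimate.** Let $p^\sharp_t$ be the point of $[\hat q_t-5a,\hat q_t+5a]$ nearest to $\tilde p_t$. It lies between $\hat q_t$ and $\tilde p_t$, and so in $f([-4\gamma,4\gamma])$. Outside the exceptional set, $|p^\sharp_t-p_t|\le\min\{10a,|\tilde p_t-p_t|\}$. Therefore

$$\|p^\sharp-p\|_4^4\le100a^2\|\tilde p-p\|_2^2+2\pi\lesssim d^{3/4}/K.$$

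Take $h_t=f^{-1}(p^\sharp_t)$, and note that $f^{-1}$ is Lipschitz on this range. ∎

### 7.7 Proof of Lemma 6

Unbiasedness follows from independence. Write $\operatorname{tr}(A+W)^j=\sum_{l=0}^jP_l(W)$, with $P_l$ homogeneous of degree $l$. Let $\Theta_l$ be the symmetric $l$-linear form with $\Theta_l[W,\dots,W]=P_l(W)$, and put $\Xi_s=Z_s-A$.

By multilinearity, the statistic is the sum over $l$ of the average of $\Theta_l[\Xi_{s_1},\dots,\Xi_{s_l}]$ over sets of $l$ indices. Terms with different index sets are uncorrelated. The covariance of $\Xi_1\otimes\dots\otimes\Xi_l$ is at most $(N\Lambda^2/n)^l$ times the identity, and $\binom Nl\ge(N/2)^l/l!$. So the variance is at most

$$\sum_{l=1}^j\Big(\frac{2\Lambda^2}n\Big)^l\,l!\,\|\Theta_l\|_{HS}^2.\tag{10}$$

Let $W$ be a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. The degree $l$ Hermite component of $P_l(W)$ has variance $l!\|\Theta_l\|_{HS}^2$. The gradient of $P_l$ is the degree $l-1$ part of $j(A+W)^{j-1}$. The Gaussian Poincaré inequality therefore gives

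$$l!\,\|\Theta_l\|_{HS}^2\le\operatorname{Var}P_l(W)\le\mathbb E\|\nabla P_l(W)\|_F^2\le nj^24^j(4\Lambda)^{2(j-l)}\,\mathbb E\|W\|^{2l-2}.$$

For $l\le n$, Gaussian concentration of the operator norm gives $\mathbb E\|W\|^{2l-2}\le(\kappa_3n)^{l-1}$, with $\kappa_3$ absolute. Substituting in (10), the powers of $n$ cancel and the sum is at most $(\kappa_1\Lambda)^{2j}$. ∎
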